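# Tight Bounds for DP-SGD Accounting from Sampled Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of a record under DP-SGD depends on its gradient at every step, yet training computes that gradient only when the record is sampled. Cherubin et al. proposed a data-dependent bound against attribute inference that uses the sampled batches alone. We determine how much such measurements can guarantee, for Poisson sampling and an attacker who sees every iterate.

We give a filter that charges a record only when it is sampled and keeps the charges secret. It retains amplification by subsampling at every budget. As the budget grows, its Rényi divergence from a reference run is optimal, including the constant, among all procedures that leave within-budget runs unchanged. We also find the exact worst-case Bayes security as the sampling rate $p$ tends to zero. The factor $p$ in the leading term of Cherubin et al. must become $\sqrt p$, and $\sqrt p$ suffices.

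Finally, we construct losses for which publishing the exact value of their statistic removes all amplification. In exact arithmetic, even the bit saying whether it meets a threshold can give a constant advantage, while all the iterates together give only $O(\sqrt p)$.

## 1 Introduction

Worst-case analyses of DP-SGD [1] assume that each record moves each gradient as far as clipping allows. A particular secret, such as one attribute of a record, may have a much smaller effect. Measuring that effect during training could give a better guarantee for the same noise.

Cherubin et al. [7] take this approach to attribute inference. At step $t$ they compute $R_t$, the largest change that the sensitive attribute can cause in the gradient of a record in the current batch. For sampling rate $p$, noise multiplier $\sigma$ and unit clipping norm, they estimate the attacker's advantage by

$$\operatorname{erf}\!\left(\frac{p\,\|R\|}{2\sqrt2\,\sigma}\right),\qquad R=(R_1,\dots,R_T),\tag{1}$$

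up to a remainder $O(\sqrt{pT}/\sigma)$. They also argue that the estimate is safe to publish when attribute inference is the only concern. Restricting the measurement to the batch makes it affordable, but it raises two difficulties.

**Unobserved gradients.** Individual privacy accounting [13, 14] charges a record at every step, whether or not it is sampled. This takes $1/p$ times as many gradients as training does. A batch-only method must control charges that it never computes.

**Secret batches.** Amplification by subsampling requires the batches to stay hidden. A statistic computed from them can reveal them, even if it is maximized over all values of the secret.

**Our approach.** We consider all procedures that output the ordinary DP-SGD run whenever the sampled measurements are within a budget. We prove lower bounds for this whole class, with no limit on computation, and match them with a simple filter. Our contributions are the following.

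- We find the optimal Rényi divergence from a reference run per unit of budget, as the budget grows, for every $p$, $\sigma$ and order $\alpha>1$ (Theorem 1). The upper bound holds at every budget and for any number of steps.
- For membership inference, we obtain an individual filter for subsampled DP-SGD that needs no extra gradients (Corollary 3).
- For attribute inference, we obtain the optimal Bayes security as $p\to0$, using two gradients per sampled record (Theorem 4). In the same limit we find the best bound in terms of $\|R\|$, which is a function of $\sqrt p\,\|R\|$ (Corollary 5).
- We show that publishing (1) can be as harmful as publishing the batches. In exact arithmetic, one bit of it can leak more than the whole run (Theorem 6).

Our lower bounds use constructed losses. They limit what a general analysis can promise, and do not measure the leakage of the models trained in [7].

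## 2 Background and Preliminaries

### 2.1 DP-SGD

We normalize the clipping norm to 1 and write $q=1-p$, with $0<p<1$. At each of $T$ steps, DP-SGD includes each of $N$ records in the batch independently with probability $p$. It adds $\mathcal N(0,\sigma^2I)$ noise to the sum of their clipped gradients and takes a descent step. The *transcript* is the sequence of iterates.

An *instance* specifies the data, loss, initialization, learning rates and $T$. Our upper bounds also allow gradients to depend on the entire past transcript.

### 2.2 Threat Models

The attacker knows the instance, except for a secret $s$ concerning one challenge record. At each step, every record has a true clipped gradient $a$ and a *reference gradient* $c$. The reference has norm at most 1 and is computed from the past transcript and the record's non-sensitive part.

**Membership inference (MIA).** The reference is $c=0$, so we compare the presence of a record with its absence. The possible pairs are $\mathcal G_{\rm MIA}=\{(a,0):\|a\|\le1\}$.

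**Attribute inference (AI).** The reference is the clipped gradient with the sensitive attribute set to a default value. The possible pairs are $\mathcal G_{\rm AI}=\{(a,c):\|a\|,\|c\|\le1\}$. Our upper bounds hold for any other choice of reference as well.

We write $P_s$ for the law of the output under secret $s$. We write $P_\perp$ for its law when the challenge record's gradient always equals its reference.

### 2.3 Security Metrics

Bayes security [6] equals $\beta^*=1-\mathrm{Adv}$, where

$$\mathrm{Adv}=\max_{s,s'}\mathrm{tv}(P_s,P_{s'})$$

and $\mathrm{tv}$ is total variation distance. We also use the Rényi divergence $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$.

## 3 Proof Strategy and Main Result

| Symbol | Meaning |
|---|---|
| $a_{t,i},\ c_{t,i}$ | True and reference gradients of record $i$ at step $t$ |
| $\rho^2$ | Budget for each record |
| $f_x$ | Density of $\mathcal N(x,\sigma^2I)$ |
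| $\mathcal G$ | Either $\mathcal G_{\rm MIA}$ or $\mathcal G_{\rm AI}$ |

The *sampled charge* of record $i$ in a run of DP-SGD is

$$\sum_{t:\ i\text{ is in batch }t}\|a_{t,i}-c_{t,i}\|^2 .$$

For AI with a default attribute, every sampled charge is at most $\|R\|^2$.

A *procedure* receives the instance, the secret, and the batches and noise of a run. It may evaluate any gradients before producing its output. We call it **$\rho$-faithful** if it outputs the transcript of that run whenever every sampled charge is at most $\rho^2$.

**Roadmap.** We determine the best guarantee of a faithful procedure in three steps.

1. We enforce the budget through a hidden counter for each record.
2. We bound the likelihood ratio by discounting each sampling pattern according to its charge.
3. We use the same discount to build a matching lower bound.

### 3.1 Charging Only Sampled Records

> **Algorithm 1: DP-SGD with a sampled filter.**
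> Initially every record $i$ is active and has $J_i=0$. At each step $t$:
>
> 1. Draw a Poisson batch.
> 2. For each $i$ in the batch, compute $r=\|a_{t,i}-c_{t,i}\|$.
>    - If $i$ is active and $J_i+r^2\le\rho^2$, add $r^2$ to $J_i$ and contribute $a_{t,i}$.
>    - Otherwise, make $i$ permanently inactive and contribute $c_{t,i}$.
> 3. Sum the contributions, add noise and update the model.
>
> Release only the transcript.

Algorithm 1 is $\rho$-faithful. The usual filter theorems do not give it amplification, because they condition on the filter's state. Here that state depends on the batches, whose secrecy is the source of amplification.

### 3.2 Discounting the Hidden Charge

For $\gamma\notin[0,1]$, let $\Lambda(\gamma)$ be the least $\Lambda\ge0$ such that

$$\int\Big(qf_0+p\,e^{-\Lambda\|a-c\|^2/\gamma}f_a\Big)^{\gamma}\big(qf_0+pf_c\big)^{1-\gamma}\le1\qquad\text{for all }(a,c)\in\mathcal G.\tag{2}$$

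At $\Lambda=0$, the integral is the usual moment of one subsampled step. The discount acts only on the event that the record is sampled, which is also when the budget is spent.

It suffices to check (2) in dimension two, and the integral is nonincreasing in $\Lambda$. Since $(x,y)\mapsto x^\gamma y^{1-\gamma}$ is subadditive, (2) holds at $\Lambda=\gamma(\gamma-1)/(2\sigma^2)$. Thus $\Lambda(\gamma)$ is finite.

### 3.3 The Optimal Rate

**Theorem 1.** *Fix $p\in(0,1)$, $\sigma>0$, $\alpha>1$ and either threat model.*

*(a) For every $\rho$, instance and secret, Algorithm 1 satisfies*

$$D_\alpha(P_s\|P_\perp)\le\frac{\Lambda(\alpha)}{\alpha-1}\rho^2,\qquad D_\alpha(P_\perp\|P_s)\le\frac{\Lambda(1-\alpha)}{\alpha-1}\rho^2 .$$

*(b) For every $\varepsilon>0$ and all sufficiently large $\rho$, there is an instance with a linear loss in dimension at most two on which every $\rho$-faithful procedure has*

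$$D_\alpha(P_s\|P_\perp)\ge(1-\varepsilon)\frac{\Lambda(\alpha)}{\alpha-1}\rho^2 .$$

In particular, evaluating the unsampled gradients cannot improve this rate. The next result shows that both directions are amplified by a factor of order $p$.

**Proposition 2.** *For fixed $\sigma$ and $\gamma\notin[0,1]$, as $p\to0$,*

$$\Lambda(\gamma)=\tfrac12\gamma(\gamma-1)\kappa\,p+O(p^2),$$

*where, according to the threat model,*

$$\kappa_{\rm MIA}=e^{1/\sigma^2}-1,\qquad\kappa_{\rm AI}=\sigma^{-2}(1+\sigma^{-2})\,e^{1/\sigma^2}.$$

Appendix A contains all proofs.

## 4 Membership Inference

For MIA, Algorithm 1 uses only the gradient norms already computed for clipping. Its guarantee can be compared directly with the standard Rényi accountant [16]. At an integer order $\alpha\ge2$, that accountant charges each step

$$\epsilon_\alpha=\frac1{\alpha-1}\log\mathbb E\,e^{n(n-1)/(2\sigma^2)},\qquad n\sim\mathrm{Bin}(\alpha,p).$$

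**Corollary 3.** *For MIA and an integer $\alpha\ge2$, the rate $\Lambda(\alpha)$ is the unique solution of*

$$\mathbb E\exp\!\Big(\frac{n(n-1)}{2\sigma^2}-\frac{\Lambda n}{\alpha}\Big)=1.$$

*For all $p,\sigma,\rho$ and $T$, Algorithm 1 satisfies*

$$D_\alpha(P_s\|P_\perp)\le\frac{\rho^2}{p}\,\epsilon_\alpha,\qquad D_\alpha(P_\perp\|P_s)\le\frac\alpha2\,p\,(e^{1/\sigma^2}-1)\,\rho^2 .$$

*The second inequality holds for every real $\alpha>1$.*

**Comparison with the standard accountant.** The first bound is the standard cost of $\rho^2$ epochs. The second agrees with it to first order in $p$. Their maximum is an ordinary Rényi DP guarantee, valid for every dataset. Within that guarantee, a record whose gradients have norm $r$ can be used $\lfloor\rho^2/r^2\rfloor$ times.

**Related work.** Individual budgets on squared gradient norms are due to Feldman and Zrnic [13], and Koskela et al. [14] give a Gaussian DP version. With subsampling, their accounting needs each record's cost at every step. Yu et al. [21] reduce this expense by using estimated norms. Thudi et al. [19] bound per-instance leakage through moments of the per-step costs over training runs.

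Recent work on exact and approximate filters [18, 20] treats costs determined by the released history. Amplification under dependent participation is also known [3, 8, 9, 12], for participation rules that do not depend on the gradients. In Algorithm 1, participation depends on both the adaptive gradients and the hidden batches.

One could instead compare sampled and unsampled charges by concentration. This adds a failure probability $\delta$ and enlarges the budget by order $\rho\sqrt{\log(1/\delta)}+\log(1/\delta)$. Theorem 1 incurs neither loss.

## 5 Attribute Inference

In this section $\kappa=\kappa_{\rm AI}$. Note that $\sigma\sqrt\kappa\to1$ as $\sigma\to\infty$.

### 5.1 The Optimal Bayes Security

**Theorem 4.** *(a) For every instance and all $p,\sigma,\rho$, Algorithm 1 has*

$$\beta^*\ge1-\rho\sqrt{p\kappa/q}.$$

*Now fix $\sigma$, and let $p\to0$ with $\rho\sqrt p\to\mu\in(0,\infty)$.*

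*(b) Along every sequence of instances, Algorithm 1 has*

$$\liminf\beta^*\ge1-\operatorname{erf}\big(\mu\sqrt{\kappa/2}\big).$$

*(c) For every $\varepsilon>0$, there is a sequence of one-dimensional linear instances with three attribute values on which all $\rho$-faithful procedures have*

$$\limsup\beta^*\le1-\operatorname{erf}\big(\mu\sqrt{\kappa/2}\big)+\varepsilon.$$

**Choosing the budget.** Suppose that gradients lie at distance $r$ from their references, so that $R_t\le2r$. The expected sampled charge is $pTr^2$. With this budget, the error function in (b) has argument $pr\sqrt{\kappa T/2}$. This is the argument of (1) for $R_t=2r$, with $\sqrt\kappa$ in place of $1/\sigma$. Separate counters for the records therefore recover the scaling that (1) aims for.

**Computational cost.** Algorithm 1 evaluates two gradients per sampled record. The general methods of [7] evaluate one per attribute value, which is more than 70 in their Adult experiment.

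### 5.2 Limits of Bounds Based on $\|R\|$

The same analysis applies to unmodified DP-SGD. We set $R_t=0$ for an empty batch.

**Corollary 5.** *Fix $\sigma$, and let $p\to0$ with $\rho\sqrt p\to\mu\in(0,\infty)$. Consider sequences of instances for which $\Pr[\|R\|>\rho]\to0$ uniformly over the secret. Over all such sequences, unmodified DP-SGD satisfies*

$$\sup\ \limsup\ \mathrm{Adv}=\operatorname{erf}\!\left(\frac{\mu\sqrt\kappa}{2\sqrt2}\right).$$

*One-dimensional linear instances with a binary attribute approach the supremum.*

Along all these sequences, the estimate (1) tends to zero in probability. Yet the true advantage can be arbitrarily close to one when $\mu$ is large. The cause is that an unusually sensitive record affects $R_t$ in only a fraction $p$ of the steps. Sampling has already reduced $\|R\|^2$ by a factor $p$, and (1) then applies the full amplification factor again.

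This does not contradict the formal statement in [7], whose remainder is large in these examples. It shows that the leading term cannot be used alone. The distinction matters in practice, since $\sqrt{pT}/\sigma$ exceeds one at the end of both of their experiments.

### 5.3 Publishing the Statistic

Given the transcript and the batches, $R$ does not depend on the secret. However, the attacker does not know the batches, and $R$ carries information about them. Publishing (1) is equivalent to publishing $\|R\|$.

**Theorem 6.** *Fix $\sigma,\varepsilon>0$. Each statement below holds for unmodified DP-SGD on some instance with a binary attribute, a constant learning rate, a fixed smooth loss and sufficiently many records. The loss need not be convex.*

*(a) For any $p$ and $T$, the transcript together with the exact value of $\|R\|$ gives advantage at least*

$$\mathbb E\operatorname{erf}\!\left(\frac{\sqrt K}{\sqrt2\,\sigma}\right)-\varepsilon,\qquad K\sim\mathrm{Bin}(T,p).$$

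*No instance exceeds this expectation, even if all batches are published.*

*(b) Let $p=1/m$ for an integer $m\ge2$, and let $4\le\rho^2\le4(T-m)$. The bit $\mathbf 1\{\|R\|\le\rho\}$ alone gives advantage at least*

$$e^{-1}\operatorname{erf}\!\big(1/(\sqrt2\,\sigma)\big)-\varepsilon,$$

*while the transcript alone gives at most $\sqrt{p\kappa/q}+\varepsilon$.*

*(c) Let $p=1/m$ as in (b), and let $T\ge m$. The transcript together with any approximation of $\|R\|^2$ to within $p/3$ gives advantage at least $e^{-1}\operatorname{erf}\big(\sqrt3/(2\sqrt2\,\sigma)\big)-\varepsilon$.*

The Purchase experiment of [7] uses $\sigma=1.8$ and $pT=30$, and reports an advantage of 0.13 even for MIA. At these parameters the expectation in (a) exceeds 0.98, as follows from $1-\operatorname{erf}(x)\le e^{-x^2}$.

Part (b) also shows that it is unsafe to release a model exactly when its estimate meets a target. At $\sigma=1$, the release decision alone can give advantage about $1/4$, however small $p$ is. Our constructions for (a) and (b) use exponentially fine arithmetic. Part (c) needs only $O(\log(1/p))$ bits of $\|R\|^2$.

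**Related and future work.** Separating public and sensitive contributions to a gradient also appears in feature-level DP [15]. It is known that data-dependent privacy losses can themselves be sensitive [17], and that observable batch counts weaken amplification [11]. Theorem 6 concerns a statistic designed to be independent of the secret, and in (b) the attacker needs no model at all.

The construction for (b) adapts the binary search that Ben-Eliezer and Yogev [4] use against random sampling. Storing a run's history in the parameters follows an idea of Annamalai [2].

We have not proved that $\Lambda(1-\alpha)$ is the optimal reverse rate at fixed $p$, and we have not evaluated Algorithm 1 experimentally.

## 6 Conclusion

Sampled gradients are enough for individual accounting with amplification. One hidden counter per record attains the optimal Rényi rate from the reference run as the budget grows. It also attains the optimal Bayes security against attribute inference as the sampling rate vanishes. A general guarantee based on these measurements must scale with $\sqrt p\,\rho$, and it can lose all amplification if the measurements are released.

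## A Proofs

**Reduction to one record.** For the upper bounds, give the attacker the initial parameters and the sampling bits of all other records. The contributions and filter states of those records are then functions of the history, so their contributions can be subtracted.

What remains at step $t$ is $Y_t$, the challenge record's contribution plus noise. Let $B_t$ be its sampling bit. Its gradients $a_t,c_t$ and the distance $r_t=\|a_t-c_t\|\le2$ are functions of the history. The transcript is a secret-independent function of this extended view, so upper bounds for the view also hold for the transcript.

Call the record *eligible* at step $t$ if it is active and $r_t^2$ fits in its remaining budget. Given the history and its earlier sampling bits, $Y_t$ has density $qf_0+pf_{a_t}$ if it is eligible. Otherwise $Y_t$ has density

$$Q_t=qf_0+pf_{c_t}.$$

Under $P_\perp$, the conditional density is always $Q_t$.

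**Gaussian estimates.** Let $W_x=f_x/f_0$ and $\chi(a,c)=\int(f_a-f_c)^2/f_0$. For a unit vector $e$, differentiation in $x$ gives $\partial_eW_x(y)=W_x(y)\langle y-x,e\rangle/\sigma^2$. Hence

$$\|\partial_eW_x\|_{L^2(f_0)}^2=\sigma^{-2}e^{\|x\|^2/\sigma^2}\big(1+\langle x,e\rangle^2/\sigma^2\big).$$

Integrating along the segment from $c$ to $a$ gives $\chi(a,c)\le\kappa_{\rm AI}\|a-c\|^2$ on the unit ball. The constant is approached in dimension one as $c\to a=1$. Also, $\chi(a,0)=e^{\|a\|^2/\sigma^2}-1$. In both threat models, therefore,

$$\kappa=\sup_{(a,c)\in\mathcal G,\ a\ne c}\frac{\chi(a,c)}{\|a-c\|^2}.\tag{3}$$

The same argument shows that, for each fixed $k$ and $\sigma$, uniformly on the unit ball in any dimension,

$$\|W_a\|_{L^k(f_0)}=O(1),\qquad\|W_a-W_c\|_{L^k(f_0)}=O(\|a-c\|).\tag{4}$$

### Proof of Theorem 1

**(a)** Fix $\gamma\in\{\alpha,1-\alpha\}$, put $\Lambda=\Lambda(\gamma)$, and let

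$$U_t=qf_0+pe^{-\Lambda r_t^2/\gamma}f_{a_t}.$$

Let $F_t(b,y)$ be the joint density under $P_s$ of the first $t$ sampling bits and observations. Let $J_t(b,y)$ be the resulting value of the counter. Define

$$Z_t(y)=\frac{\sum_{b\in\{0,1\}^t}F_t(b,y)\,e^{-\Lambda J_t(b,y)/\gamma}}{\prod_{u\le t}Q_u(y_u)},\qquad Z_0=1.$$

Let $\pi_t\in[0,1]$ be the share of $Z_{t-1}$ that comes from patterns for which the record is eligible at step $t$. It is a function of the history. Summing over the new sampling bit gives

$$Z_t=Z_{t-1}\Big(1-\pi_t+\pi_t\frac{U_t(Y_t)}{Q_t(Y_t)}\Big).$$

The map $x\mapsto x^\gamma$ is convex on $(0,\infty)$. By (2),

$$\mathbb E_\perp[Z_t^\gamma\mid\text{history}]\le Z_{t-1}^\gamma\Big(1-\pi_t+\pi_t\int U_t^\gamma Q_t^{1-\gamma}\Big)\le Z_{t-1}^\gamma .$$

Thus $\mathbb E_\perp Z_T^\gamma\le1$.

The likelihood ratio $\ell=dP_s/dP_\perp$ is $Z_T$ with the discount removed, and $J_T\le\rho^2$ for every pattern. So $\ell\le e^{\Lambda\rho^2/\gamma}Z_T$ if $\gamma>1$, and $\ell\ge e^{\Lambda\rho^2/\gamma}Z_T$ if $\gamma<0$. In both cases $\ell^\gamma\le e^{\Lambda\rho^2}Z_T^\gamma$. Hence $\mathbb E_\perp\ell^\gamma\le e^{\Lambda\rho^2}$, which gives both inequalities.

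**(b)** Take $\gamma=\alpha$. For each pair with $r=\|a-c\|>0$, the integral in (2) exceeds one at $\Lambda=0$, and is continuous and strictly decreasing. It therefore equals one at a unique $\Lambda_{a,c}>0$, and $\Lambda(\alpha)=\sup\Lambda_{a,c}$. Fix a pair with $\Lambda_{a,c}\ge(1-\varepsilon/2)\Lambda(\alpha)$.

Use a linear loss that gives the challenge record gradient $a$ and reference $c$. All other gradients and references are zero. Put

$$U=qf_0+pe^{-\Lambda_{a,c}r^2/\alpha}f_a,\qquad Q=qf_0+pf_c,\qquad w=1-\frac{qf_0}{U}.$$

Then $\nu=U^\alpha Q^{1-\alpha}$ is a probability density, and $\bar w=\int w\,\nu\in(0,1)$. Set

$$k=\lfloor\rho^2/r^2\rfloor,\qquad T=\lceil k/\bar w\rceil-1.$$

Since $\lfloor(T+1)\bar w\rfloor=k$, the integer $k$ is a mode of $\mathrm{Bin}(T,\bar w)$. Its probability is thus at least $1/(T+1)$.

Consider any faithful procedure. Under the reference all charges vanish, so $P_\perp=Q^{\otimes T}$. Under $s$, the procedure must output the transcript whenever the record is sampled exactly $k$ times. Therefore, as measures,

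$$P_s(y)\ge e^{\Lambda_{a,c}r^2k/\alpha}\,U^{\otimes T}(y)\,h(y),$$

where $h(y)$ is the probability that independent bits with means $w(y_1),\dots,w(y_T)$ sum to $k$. By Jensen's inequality,

$$e^{(\alpha-1)D_\alpha(P_s\|P_\perp)}\ge e^{\Lambda_{a,c}r^2k}\,\mathbb E_{\nu^{\otimes T}}h^\alpha\ge e^{\Lambda_{a,c}r^2k}\Pr[\mathrm{Bin}(T,\bar w)=k]^\alpha .$$

So $(\alpha-1)D_\alpha(P_s\|P_\perp)\ge\Lambda_{a,c}\rho^2-O(\log\rho)$, which proves the claim. ∎

### Proof of Proposition 2

Let $0\le\Lambda\le\gamma(\gamma-1)\kappa p$ and $r=\|a-c\|$. Put $Q=qf_0+pf_c$ and

$$D=\frac{p\,(e^{-\Lambda r^2/\gamma}W_a-W_c)}{q+pW_c}.$$

The integral in (2) is $\mathbb E_Q(1+D)^\gamma$. By (4), uniformly over pairs,

$$\gamma\,\mathbb E_QD=-p\Lambda r^2+O(p^3r^2),\qquad\mathbb E_QD^2=p^2\chi(a,c)+O(p^3r^2).$$

The Taylor remainder after the quadratic term is $O\big(|D|^3\max\{1,(1+D)^{\gamma-3}\}\big)$. Both $1+D$ and its reciprocal are $O(1+W_a+W_c)$. By (4) and Hölder's inequality, the remainder has expectation $O(p^3r^3)$. The integral therefore equals

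$$1+pr^2\Big[-\Lambda+\tfrac12\gamma(\gamma-1)\,p\,\frac{\chi(a,c)}{r^2}+O(p^2)\Big].$$

The result follows from (3) and monotonicity in $\Lambda$. ∎

### Proof of Corollary 3

**First bound.** Let $h(n)=n(n-1)/(2\sigma^2)-\Lambda n/\alpha$. For $c=0$ and $\|a\|=r\le1$, the binomial theorem shows that the integral in (2) is $\mathbb Ee^{r^2h(n)}$. By Jensen's inequality, this is at most $(\mathbb Ee^{h(n)})^{r^2}$. So (2) is equivalent to $\mathbb Ee^{h(n)}\le1$, which identifies $\Lambda(\alpha)$.

Take $\Lambda=\Lambda(\alpha)$, and write $h(n)=n(n-n_0)/(2\sigma^2)$ with $n_0=1+2\sigma^2\Lambda/\alpha$. Then $(e^{h(n)}-1)(n-n_0)\ge0$ for all $n\ge0$. Taking expectations gives $\mathbb E[ne^{h(n)}]\ge\alpha p$. Jensen's inequality for the law tilted by $e^h$ now gives

$$e^{(\alpha-1)\epsilon_\alpha}=\mathbb E\big[e^{h(n)}e^{\Lambda n/\alpha}\big]\ge e^{p\Lambda}.$$

Theorem 1(a) gives the first bound.

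**Second bound.** For $t\ge0$, let $x\sim\mathcal N(0,t)$ and define

$$\lambda(t)=\tfrac12\alpha p(e^t-1),\qquad V=q+pe^{\lambda(t)+x-t/2},\qquad g(t)=\mathbb EV^{1-\alpha}.$$

We claim that $g\le1$. Let $w=1-q/V$, and let $\widetilde{\mathbb E}$ be expectation under the law tilted by $V^{1-\alpha}$. The heat equation gives

$$g'(t)=(\alpha-1)\,g(t)\,\frac\alpha2\Big(\widetilde{\mathbb E}w^2-pe^t\,\widetilde{\mathbb E}w\Big).\tag{5}$$

We use the Brascamp–Lieb inequality [5]: under a density on $\mathbb R$ proportional to $e^{-\psi}$ with $\psi''\ge1/t$, every smooth 1-Lipschitz function has variance at most $t$.

As functions of $x$, both $\log w$ and $(1-\alpha)\log V$ are concave, and $\log w$ is 1-Lipschitz. For $k\ge0$, the second derivative of $k\mapsto\log\widetilde{\mathbb E}w^k$ is the variance of $\log w$ under the law tilted by $w^kV^{1-\alpha}$. It is therefore at most $t$. Taking the second difference at $k=0,1,2$ gives

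$$\widetilde{\mathbb E}w^2\le e^t(\widetilde{\mathbb E}w)^2.$$

Whenever $g(t)\ge1$, Jensen's inequality also gives

$$1-\widetilde{\mathbb E}w=q\,\frac{\mathbb EV^{-\alpha}}{\mathbb EV^{1-\alpha}}\ge q\,g(t)^{1/(\alpha-1)}\ge q.$$

Then $\widetilde{\mathbb E}w\le p$, and (5) gives $g'(t)\le0$. Since $g(0)=1$, the claim follows.

Now take $t=r^2/\sigma^2$ with $r\le1$. By convexity, $\lambda(t)\le\frac12\alpha p\kappa_{\rm MIA}r^2$. Thus (2) holds for $\gamma=1-\alpha$ and $\Lambda=\frac12\alpha(\alpha-1)p\kappa_{\rm MIA}$. Theorem 1(a) completes the proof. ∎

### Two Lemmas for Bayes Security

From here on, $\kappa=\kappa_{\rm AI}$.

**Lemma 7.** *Let $J$ be the challenge record's final counter in Algorithm 1, allowing $\rho=\infty$. Then*

$$\mathrm{tv}(P_s,P_\perp)\le\tfrac12\sqrt{p\kappa\,\mathbb E_sJ/q}.$$

*Proof.* Let $\pi_t$ now be the probability of eligibility under $P_s$, given the history. The conditional density of $Y_t$ is

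$$P_t=Q_t+p\pi_t(f_{a_t}-f_{c_t}).\tag{6}$$

Both $P_t$ and $Q_t$ are at least $qf_0$. Taylor's formula and (3) give

$$\mathrm{KL}(P_t\|Q_t)=\int_0^1(1-u)\int\frac{(P_t-Q_t)^2}{Q_t+u(P_t-Q_t)}\,du\le\frac{p^2\kappa\,\pi_tr_t^2}{2q}.$$

Also $\mathbb E_s\sum_tp\pi_tr_t^2=\mathbb E_sJ$. The chain rule and Pinsker's inequality finish the proof. ∎

The next lemma is an adaptive central limit statement of a known kind; compare [20]. We prove the form that we need.

**Lemma 8.** *Consider a sequence of pairs of laws $P,P'$ with positive conditional densities $P_t,P'_t$. Put*

$$M_t=\frac{P_t+P'_t}2,\qquad X_t=\frac{P_t-P'_t}{2M_t},\qquad v_t=4\int X_t^2M_t.$$

*Suppose that there are functions $u_t$ of the history, and constants $\delta\to0$ and $\lambda\to\lambda_0<\infty$, such that always*

$$v_t\le u_t\le\delta,\qquad\int|X_t|^3M_t\le\delta u_t,\qquad\sum_tu_t\le\lambda.$$

*Then $\limsup\mathrm{tv}(P,P')\le\operatorname{erf}(\sqrt{\lambda_0/8})$. If also the steps are i.i.d. under each law and $Tv_1\to\lambda_1$, then $\mathrm{tv}(P,P')\to\operatorname{erf}(\sqrt{\lambda_1/8})$.*

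*Proof.* For real $\xi$, put $z=\frac12+i\xi$ and $\omega=z(1-z)=\frac14+\xi^2$. The Fourier transform of $e^{-|x|/2}$ gives

$$1-\mathrm{tv}(P,P')=\frac1{2\pi}\int_{\mathbb R}\frac{H(z)}{\omega}\,d\xi,\qquad H(z)=\int P^z(P')^{1-z}.\tag{7}$$

We have $|H|\le1$. For unit-variance Gaussians at distance $\sqrt\lambda$, we have $H=e^{-\omega\lambda/2}$ and $\mathrm{tv}=\operatorname{erf}(\sqrt{\lambda/8})$.

Fix $\xi$. Uniformly on $(-1,1)$,

$$(1+x)^z(1-x)^{1-z}=1+(2z-1)x-2\omega x^2+O(|x|^3).$$

Since $\int X_tM_t=0$, it follows that

$$H_t:=\int P_t^z(P'_t)^{1-z}=e^{-\omega v_t/2}+O(\delta u_t).$$

Let $V_t=\sum_{u\le t}v_u$. Append a unit-variance Gaussian observation whose means under the two laws differ by $\sqrt{\lambda-V_T}$. This cannot decrease total variation. Let $\ell_t$ be the likelihood ratio after $t$ steps. For the extended pair, telescoping gives

$$H-e^{-\omega\lambda/2}=\mathbb E_{P'}\sum_t\ell_{t-1}^{\,z}\,e^{-\omega(\lambda-V_t)/2}\big(H_t-e^{-\omega v_t/2}\big).$$

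The maximal inequality $P'[\max_t\ell_t\ge x]\le1/x$ gives $\mathbb E_{P'}\max_t\sqrt{\ell_t}\le2$. So the right side is $O(\delta\lambda)$. Dominated convergence in (7) proves the first claim.

In the i.i.d. case, the original pair has $H=H_1^T\to e^{-\omega\lambda_1/2}$, and (7) gives the second claim. ∎

### Proof of Theorem 4

**(a)** Apply Lemma 7 to both secrets, with $J\le\rho^2$, and use the triangle inequality.

**(b)** Fix two secrets. Let their gradients be $a_t,b_t$, at distances $r_t,r'_t$ from $c_t$. Put $A=\rho^2+\rho^{3/2}$.

Let $\tau$ be the first step at which $p\sum_{u\le\tau}r_u^2>A$, with $\tau=T+1$ if there is none. Modify the first process by setting $a_t=c_t$ for $t\ge\tau$. This changes the run only if $\tau\le T$ and the record is still active at the start of step $\tau$. In that case,

$$\sum_{t<\tau}(B_t-p)r_t^2\le\rho^2-(A-4)=4-\rho^{3/2}.$$

The left side is a stopped martingale with mean zero and variance at most $4A$. By Chebyshev's inequality, the event has probability $O(1/\rho)\to0$. Modify the second process in the same way.

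We may thus assume that $p\sum r_t^2\le A$ and $p\sum(r'_t)^2\le A$ for every history. By (6), the conditional densities differ by

$$p\pi_t(f_{a_t}-f_{c_t})-p\pi'_t(f_{b_t}-f_{c_t}),\qquad\pi_t,\pi'_t\in[0,1].$$

Their average is at least $qf_0$. By (3) and (4), Lemma 8 applies with

$$u_t=\frac{2p^2\kappa}{q}\big(r_t^2+(r'_t)^2\big),\qquad\delta=O(p),\qquad\lambda=\frac{4p\kappa A}q\to4\kappa\mu^2 .$$

The sequences of instances and secret pairs were arbitrary, so (b) follows.

**(c)** Fix $r\in(0,1]$. Give the challenge record the constant gradients $1$, $1-r$ and $1-2r$ for its three attribute values, with the middle value as the default. All other gradients are zero. Let

$$T=\big\lfloor(\rho^2-\rho^{3/2})/(pr^2)\big\rfloor.$$

Under either extreme attribute, the sampled charge is $r^2\,\mathrm{Bin}(T,p)$. By Chebyshev's inequality, it is at most $\rho^2$ with probability $1-o(1)$. So every faithful procedure is within $o(1)$ of DP-SGD in total variation.

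The DP-SGD steps are i.i.d. and satisfy the hypotheses of Lemma 8, with the same $u_t$ as in (b). Dominated convergence gives $v_1/p^2\to\chi(1,1-2r)$. Hence

$$Tv_1\to\lambda_1=\mu^2\chi(1,1-2r)/r^2.$$

As $r\to0$, we have $\lambda_1\to4\kappa\mu^2$. Choosing $r$ small proves (c). ∎

### Proof of Corollary 5

Fix two secrets with gradients $a_t,b_t$. For the analysis, apply the filter to the challenge record only, with reference $(a_t+b_t)/2$ and budget $\rho^2/4$. Its sampled charge is at most $\|R\|^2/4$, so the filter changes the run with probability $o(1)$. The proof of Theorem 4(b), with $\mu/2$ in place of $\mu$, gives the upper bound.

For the lower bound, use the instance of Theorem 4(c) with $\rho/2$ in place of $\rho$, and delete the middle attribute. Then $R_t=2rB_t$, so $\|R\|\le\rho$ with probability $1-o(1)$. The limiting advantage approaches the stated value as $r\to0$. ∎

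### Proof of Theorem 6

We first let the gradients depend on the step number and on the signs of earlier observations. We then implement them with a fixed loss.

The secret is $s\in\{-1,1\}$. The challenge gradient lies along one *signal* coordinate and equals $s\sqrt{w_t}/2$, for a weight $w_t\in[0,4]$. Its squared sensitivity to the attribute is therefore $w_t$. Other records do not affect the signal coordinate, and have zero sensitivity unless stated otherwise. Write $Y_t$ for the noisy sum in that coordinate, and fix a small $\eta\in(0,1)$.

**(a)** Let $w_t=4-\eta2^{-t}$ and $K=\sum_tB_t$. Then

$$\|R\|^2=4K-\eta\sum_tB_t2^{-t}$$

determines every $B_t$. The attacker guesses the sign of $\sum_tB_tY_t$, or guesses at random if $K=0$. The advantage is at least

$$\mathbb E\operatorname{erf}\!\left(\frac{\sqrt{K(1-\eta/4)}}{\sqrt2\,\sigma}\right).$$

Taking $\eta$ small gives the lower bound.

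For the upper bound, condition on all batches. The secret then affects $K$ adaptive Gaussian steps, each of sensitivity at most 2. By Gaussian composition [10], they are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(2\sqrt K/\sigma,1)$. The statistic $\|R\|$ is a function of the batches and the transcript, so it adds nothing. Averaging over the batches gives the claim.

**(b)** For $t\le m$, let $\xi_t$ be the sign of $Y_t$, and set

$$w_t=4-\frac\eta2+\eta\sum_{u<t}\xi_u2^{-u-1},\qquad w_*=4-\frac\eta2+\eta\sum_{u\le m}\xi_u2^{-u-1}.$$

All these numbers lie in $(4-\eta,4)$. Moreover, $w_*-w_t$ has sign $\xi_t$, because the first term of that difference exceeds the sum of the absolute values of the others.

For $t>m$, set $w_t=0$ and give every other record squared sensitivity $(\rho^2-w_*)/(T-m)\in[0,4]$. When $N$ is large, each batch contains such a record with probability arbitrarily close to one. On this event,

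$$\|R\|\le\rho\iff\sum_{t\le m}B_tw_t\le w_*.$$

Consider how often the challenge record is sampled in the first $m$ steps.

- If it is never sampled, the test passes.
- If it is sampled at least twice, the test fails.
- If it is sampled only at step $t$, the test passes exactly when $Y_t>0$.

The probabilities of these cases do not depend on $s$, and the last has probability $(1-1/m)^{m-1}\ge1/e$. In that case, given the history before step $t$, we have $Y_t\sim\mathcal N(s\sqrt{w_t}/2,\sigma^2)$. Up to the exceptional event above, the passing probabilities for the two secrets therefore differ by at least

$$e^{-1}\operatorname{erf}\!\left(\frac{\sqrt{1-\eta/4}}{\sqrt2\,\sigma}\right).$$

For the transcript, apply Lemma 7 with $\rho=\infty$ and one secret as the default. Since $\mathbb EJ\le4mp=4$, the advantage is at most $\sqrt{p\kappa/q}$.

**(c)** Let $w_t=4-tp$ for $t\le m$, and $w_t=0$ afterwards. An approximation of $\|R\|^2$ to within $p/3$ shows whether the record was sampled exactly once in the first $m$ steps. If so, it also identifies the step $t$, and the attacker guesses the sign of $Y_t$. Otherwise the attacker guesses at random. Since $w_t\ge3$ for $t\le m$, the bound follows.

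**Implementation by a fixed loss.** Initialize at zero. Choose the constant learning rate so that $-\theta$ is the running total of the noisy gradient sums.

Take a finite, evenly spaced grid on $\mathbb R$ that contains zero. Add a *register* coordinate $e_{t,j}$ for each step $t$ and grid point $j$. Call a register *set* if its coordinate in $-\theta$ exceeds $pN/4$. Let $j_t$ be the grid point nearest to the signal coordinate of $-\theta$ before step $t$.

At step $t$, every other record has true gradient $e_{t,j_t}$. Under its other attribute value it has gradient $(1-\zeta)e_{t,j_t}$, where $\zeta\in[0,2]$ is the sensitivity required above. All gradients have norm at most one.

Fix the grid and let $N\to\infty$. With probability tending to one, every batch contains at least $pN/2$ other records, and the accumulated noise in every register stays below $pN/8$ in absolute value. On this event, the set registers before step $t$ are exactly $(u,j_u)$ for $u<t$. Thus $\theta$ determines $t$ and $j_1,\dots,j_t$.

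For a sufficiently wide and fine grid, the sign of $j_{u+1}-j_u$ equals that of $Y_u$ for all $u$, with probability arbitrarily close to one. We use these signs in the gradient rules, and assign zero gradients to invalid register patterns.

Each gradient is now constant on each of finitely many disjoint open cells, which almost surely contain the iterates. On each cell, define the loss as the inner product of $\theta$ with the required gradient. Choose compact subsets of the cells that contain the whole run with probability arbitrarily close to one under both secrets. Multiply each linear piece by a smooth cutoff that is supported in its cell and equals one near the compact subset, and add the pieces.

The result is a fixed smooth loss. Its signal observations and its statistic $R$ agree with those analyzed above, except with an arbitrarily small probability $\delta$. The attacks lose at most $2\delta$ in advantage, and $\mathbb EJ$ in (b) grows by at most $4T\delta$. Taking $\eta$ and $\delta$ small proves all three statements. ∎
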